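# Hopping between Random Locations in a Magnetic Field: Cluster, Halo and Gaussian Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the leading exponent of the spectral tail of a planar Euclidean random matrix with straight-line magnetic phases, uniformly in the field $B$. The points are Poisson with fixed density. The hopping function is continuous, positive definite and equal to 1 at the origin, and it decays sufficiently fast. The cluster exponent $E\log E$ of Zee and Affleck survives precisely when $\log_+B=o(\log E)$. Beyond $B\approx E^4$ a core with a halo is more probable than a single cluster. At $\log B\approx E^2/(54\log E)$ the exponent saturates at $E^2/2$, which gives the best lower bound on the tail valid for all uniform fields. With arbitrary phases, the two tails together are still at least $\exp[-(1+o(1))E^2]$.

## I. Introduction

Scatter points $x_i$ in a square of area $V$ according to a Poisson process of density $\rho$. Switch on a uniform magnetic field $B\ge0$, and let a particle hop along the straight lines joining the points. Its Hamiltonian is

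$$H_{ij}=g(x_i-x_j)\,K(x_i,x_j),\qquad K(x,y)=e^{iB\,x\times y/2}.\tag{1.1}$$

We assume throughout that $g$ is real, continuous and positive definite, with $g(0)=1$. We also assume that outside a bounded set $g$ is $C^2$, and that it is $O(|x|^{-5})$ together with its derivatives of order at most two. A Gaussian and the Pauli–Villars regularized Yukawa function qualify. The bare Yukawa function does not.

Let $N_B(E)$ be the mean number of eigenvalues above $E$, divided by $\rho V$, as $V\to\infty$ through squares of integer side. All our statements hold for both the upper and the lower limit. We are interested in $E\to\infty$ with $\rho$ and $g$ fixed.

At $B=0$ this is a Euclidean random matrix [1]. Zee and Affleck [2], whose sign of $H$ is opposite to ours, argued that its tail comes from clusters of about $E$ points and behaves like $\exp(-E\log E)$. In one dimension they recovered this from an instanton. They also proposed the magnetic model (1.1), but did not calculate its tail. As $B\to\infty$ their high density expansion reduces to a single pole, which suggests that a strong field might remove the tail altogether.

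The exponent $E\log E$ is known rigorously for Schrödinger operators with bounded attractive Poisson impurities [3]. Lifshitz tails of such operators with repulsive impurities have been found in a fixed magnetic field [4]. The limiting spectrum and the typical largest eigenvalue of Euclidean random matrices are studied in Refs. [5,6], and bounds on the norms of random Fourier submatrices in Ref. [7]. Closest in spirit to what follows are the competition between cliques and hubs for the top eigenvalue of a sparse random graph [8], and the Gaussian large deviations of Wigner matrices with sharp sub-Gaussian entries [9]. Both concern independent entries. We know of no earlier determination of the tail of (1.1) in a growing field.

In this paper we determine how far the cluster estimate extends, and how much a field can suppress the tail. Put

$$\ell=\log E,\qquad L=\log\max(B,1),\qquad p^2=\ell+2L,\qquad q^2=\ell+\tfrac12\log(1+L),$$

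and define the action $S=S(E,B)=\min(S_1,S_2)$ by

$$S_1=E(\ell+L),\qquad S_2=\min_{0\le w\le1}\Big[E(2pqw-q^2w^2)+\tfrac12E^2(1-w^2)^2\Big].\tag{1.2}$$

**Theorem 1.** *For fixed $\rho>0$ and $g$ as above,*

$$-\log N_B(E)=(1+o(1))\,S(E,B)\qquad(E\to\infty),$$

*uniformly in $B\ge0$. The same holds if one counts the eigenvalues of modulus greater than $E$.*

As we check in Sec. II, the formula has three regimes.

(I) If $B=E^\beta$ with fixed $0\le\beta\le4$, then $S\sim(1+\beta)E\log E$.

(II) If $B=E^\beta$ with fixed $\beta\ge4$, then $S\sim(2\sqrt{1+2\beta}-1)E\log E$. For $\ell\ll L\ll E^2/\ell$ this continues as $S\sim2E\sqrt{L\log(E^2L)}$.

(III) If $L\sim yE^2/\ell$ with fixed $y>0$, then $S/E^2$ has a limit. The limit is less than $1/2$ for $y<1/54$ and equals $1/2$ for $y\ge1/54$. It remains $1/2$ for $L\gg E^2/\ell$.

Moreover, $S\sim E\log E$ if and only if $L=o(\ell)$. For every field,

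$$N_B(E)\ge\exp[-(\tfrac12+o(1))E^2],$$

and the constant $1/2$ cannot be improved. A nonuniform field, or a different choice of hopping paths, can at most double this exponent for the two tails together.

**Theorem 2.** *Keep $\rho$ and $g$ as above, and replace $K$ by any measurable function with $|K|=1$ and $K(y,x)=\overline{K(x,y)}$. Then the lower limit of the mean fraction of eigenvalues of modulus greater than $E$ is at least $\exp[-(1+o(1))E^2]$, uniformly in $K$.*

We work only to leading order in the exponent. The configurations described below attain that exponent, but we do not prove that they are typical given a large eigenvalue.

## II. Review of the Cluster Estimate and the Action

We first motivate (1.2). A cluster of $E$ points has eigenvalue close to $E$ if it encloses little flux, which confines it to an area of order $1/B$. Each point then costs $\ell+L$, giving $S_1$.

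There is another possibility. A *core* of $s$ points within distance $1/B$ of the origin costs $p^2$ per point, but it is in phase with every point at a distance of order one. We may therefore surround it by a *halo* of $k$ cheap points, at $q^2$ each. The phases within the halo are nearly random, and biasing them to produce an eigenvalue $\theta$ should cost $\theta^2/2$. The resulting energy is

$$\Phi(s,k,\theta)=\text{largest eigenvalue of }\begin{pmatrix}s&\sqrt{sk}\\ \sqrt{sk}&\theta\end{pmatrix}.$$

For $s,k,\theta\ge0$ the function $\Phi$ is nondecreasing, homogeneous of degree one, and 1-Lipschitz in $\theta$.

We now prove the properties of the action that we need. From here on $E$ is large, and all error terms are uniform in $B$. Note that $q\le p$.

**(A)** *We have*

$$S_2=\min\{p^2s+q^2k+\theta^2/2:\ s,k,\theta\ge0,\ \Phi(s,k,\theta)\ge E\}.\tag{2.1}$$

If $\theta\ge E$, the cost is at least the value of the bracket in (1.2) at $w=0$. Otherwise write $\theta=E(1-w^2)$ with $w>0$. The constraint forces $s>0$ and $sk\ge(E-s)Ew^2$. Hence

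$$p^2s+q^2k\ge p^2s+q^2E^2w^2/s-q^2Ew^2\ge E(2pqw-q^2w^2).$$

Equality holds, with $\Phi=E$, at

$$s=Ewq/p,\qquad k=E(wp/q-w^2),\qquad\theta=E(1-w^2).\tag{2.2}$$

By homogeneity, $\Phi\ge(1-o(1))E$ already implies a cost of at least $(1-o(1))S_2$.

**(B)** *We have*

$$\tfrac14E\ell\le\tfrac14\min(Epq,E^2)\le S\le S_2\le\min(2Epq,\tfrac12E^2).$$

*If $pq\ge E$, in particular if $L\ge E^2$, then $S=S_2=E^2/2$ and $w=0$ is a minimizer.*

The upper bounds come from $w=1$ and $w=0$. The rest follows because $S_1\ge Epq/2$ and the bracket in (1.2) is at least $Epqw+\frac12E^2(1-w^2)^2$.

**(C)** *For all $t\ge1$, $S(tE,B)\ge tS(E,B)$. For fixed $t\ge1$ and $c>0$,*

$$S(tE,B)\le(t^2+o(1))S(E,B),\qquad S(E,cB)\sim S(E,B).$$

This is clear for $S_1$. For $S_2$, rescale $(s,k,\theta)$ in (2.1). The coefficients $p^2,q^2$ increase with $E$, and they change by $O(1)$ when $E$ or $B$ is multiplied by a constant.

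**(D)** *If $L\le E^2$, then for fixed $C,\epsilon>0$ and all integers $k\ge0$,*

$$\log(k!/C^k)\ge(1-\epsilon)q^2k-o(S).$$

Put $k_*=e^{q^2}=E\sqrt{1+L}$, which is $O(S)$ by (B). For $k\ge k_*^{1-\epsilon/2}$ use $k!\ge(k/e)^k$. For smaller $k$ we have $q^2k=o(S)$, while the left side is at least $-C$.

We can now read off the three regimes. If $pq=o(E)$, then (B) forces the minimizing $w$ to tend to 1, so that

$$S\sim E\min(\ell+L,\ 2pq-q^2).$$

This gives (I) and (II), since $1+\beta\le2\sqrt{1+2\beta}-1$ exactly when $\beta\le4$. Together with (B), it also gives the criterion for $S\sim E\ell$.

If $L\sim yE^2/\ell$, then $q^2\sim2\ell$ and $pq\sim2\sqrt y\,E$. Therefore

$$S/E^2\to\min_{0\le w\le1}\big[4\sqrt y\,w+\tfrac12(1-w^2)^2\big].$$

The minimum is $1/2$ exactly when $4\sqrt y\ge\max_{0\le w\le 1}(w-w^3/2)=(2/3)^{3/2}$, that is, when $y\ge1/54$. For $L\gg E^2/\ell$, (B) applies.

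The minimizer is discontinuous at both transitions. At the first, a cluster of $E$ points is replaced by a core of $E/3$ and a halo of $2E$. At the second, the core disappears and $\theta$ jumps from $E/3$ to $E$.

## III. Relationship between the Plane and a Single Cell

Let $Q=[-\frac12,\frac12]^2$. Write $M_n$ for the matrix of pure phases $K(x_i,x_j)$ on $n$ independent uniform points of $Q$. Write $M$ when $n$ is Poisson with a fixed mean $\nu>0$. In Secs. IV–VI we prove that, uniformly in $B$,

$$\mathbb P(\|M\|\ge E)\le e^{-(1-o(1))S},\tag{3.1}$$

$$\mathbb P(\lambda_{\max}(M)\ge E)\ge e^{-(1+o(1))S}.\tag{3.2}$$

Here we deduce Theorem 1 from these two bounds.

Since $\mathbb E[n;\,n>E^2]\le e^{-E^2\ell}$, cells with more than $E^2$ points are always negligible. Thus (3.1) implies

$$\mathbb E[n;\,\|M\|\ge E]\le e^{-(1-o(1))S}.\tag{3.3}$$

A translation conjugates $M$ by a diagonal unitary matrix, and a dilation rescales $B$. By (C), the three bounds therefore hold in any square of fixed size.

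To restore $g$, let $\phi(x)=\int e^{i\xi\cdot x}\hat\phi(d\xi)$, and write $\|\phi\|_A$ for the total variation of $\hat\phi$. Multiplying the entries of a matrix by $e^{i\xi\cdot(x_i-y_j)}$ preserves its norm. Multiplying them by $\phi(x_i-y_j)$ therefore increases the norm by a factor of at most $\|\phi\|_A$. We use this representation in three ways.

- By Bochner's theorem, $\|g\|_A=1$.
- For $z\in\mathbb Z^2$, the function $g$ agrees on $z+[-1,1]^2$ with a function $\phi$ such that $\|\phi\|_A\le\gamma_z=C(1+|z|)^{-5}$. For large $z$, cut $g$ off smoothly and use $\|\phi\|_A\le C\|\phi\|_{H^2}$.
- For points in a square of side $\delta$, measuring positions from its center gives

$$\|H-M\|\le\|M\|\int2\min(2,\delta|\xi|)\,\hat g(d\xi).\tag{3.4}$$

The integral in (3.4) tends to zero with $\delta$.

**Upper bound.** Let $\mathcal N(A,y)$ be the number of singular values of $A$ exceeding $y$. It is the least rank of a perturbation that brings the norm down to $y$ or less. Hence $\mathcal N(A+A',y+y')\le\mathcal N(A,y)+\mathcal N(A',y')$.

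Divide the system into unit cells, and write $H=\sum_zH_z$, where $H_z$ contains the hops from each cell $a$ to the cell $a+z$. Fix an integer $R$. The grid of $R\times R$ blocks of cells has $R^2$ translates $\sigma$. Let $H^\sigma$ contain the hops within the blocks of $\sigma$. Then

$$H=R^{-2}\sum_\sigma H^\sigma+\sum_{z\ne0}b_zH_z,\qquad0\le b_z\le2|z|/R,$$

where $b_z$ is the fraction of grids separating $a$ from $a+z$. With $\delta_R=\sum_zb_z\gamma_z|z|=O(1/R)$, we obtain

$$\mathcal N(H,(1+\delta_R)E)\le\sum_\sigma\mathcal N(H^\sigma,E)+\sum_{z\ne0}\mathcal N(H_z,\gamma_z|z|E).$$

By (3.3) and $\|g\|_A=1$, the first sum has mean at most $Ve^{-(1-o(1))S}$. Blocks cut by the boundary are submatrices of complete ones and obey the same bound.

Each $H_z$ is a direct sum of at most $V$ rectangular blocks. For $x,y\in Q$, the phase $K(a+z+x,a+y)$ equals $K(x,y)$ times a phase depending on $x$ and a phase depending on $y$. Superimpose the two cells. Up to diagonal unitaries, the phases of the block then form a submatrix of $M$ with $\nu=2\rho$. By (3.3) at energy $|z|E$ and by (C), the term $z$ has mean at most $Ve^{-(1-o(1))|z|S}$, uniformly in $z$.

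Summing over $z$, taking $R$ large and using (C) proves the upper bound in Theorem 1, for both tails together.

**Lower bound.** Fix $\epsilon>0$, and choose $\delta\le1$ so that the integral in (3.4) is at most $\epsilon$. Call a square of side $\delta$ *good* if it contains at most $E^2$ points and the restriction of $H$ to it has an eigenvalue at least $(1-2\epsilon)E$. This happens whenever $n\le E^2$, $\lambda_{\max}(M)\ge E$ and $\|M\|\le2E$. Since $S(2E,B)\ge2S$, (3.1) and (3.2) show that a square is good with probability at least $e^{-(1+o(1))S}$.

Place such squares on a lattice of spacing $\lceil E\rceil$, and restrict $H$ to the good ones. The hops between different good squares have absolute row sums $O(E^2\cdot E^{-5})$, and hence norm less than 1. By the min-max principle, $H$ has at least as many eigenvalues above $(1-2\epsilon)E-1$ as there are good squares. The density $\lceil E\rceil^{-2}$ of the lattice is $e^{-o(S)}$. Letting $\epsilon\to0$ and using (C) completes the deduction.

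## IV. Instanton Analysis

We prove (3.1) when $L\le\ell^4$. In this range a large eigenvalue can be traced to a density profile, as the instanton method assumes.

Here $S\le2E\ell^4$. Since $\|M_n\|\le n$, and $\mathbb P(n>E\ell^4)\le e^{-(1-o(1))E\ell^5}$, we need only consider $E\le n\le E\ell^4$. Each such $n$ has Poisson weight $e^{-(1+o(1))n\ell}$. Write $\mathbb P(\|M_n\|\ge E)=e^{-D}$. It suffices to show, uniformly in $n$, that

$$n\ell+D\ge(1-o(1))S.\tag{4.1}$$

We may assume $D\le S$.

For a probability density $\mu$ on $Q$, let $K_\mu$ be the Hermitian operator with kernel $K$ on $L^2(\mu)$. We claim that some $\mu$ satisfies

$$n\int\mu\log\mu\le(1+o(1))D+n,\qquad n\|K_\mu\|\ge(1-o(1))E.\tag{4.2}$$

We find it by conditioning on a few points until the others are nearly independent. This is the correlation rounding method of Ref. [10].

Let $X_1,\dots,X_n$ have the uniform law conditioned on $\|M_n\|\ge E$. Let $\mu_j$ be the conditional density of $X_{j+1}$ given $X_1,\dots,X_j$, and put $d_j=\mathbb E\int\mu_j\log\mu_j$. The chain rule gives $\sum_{j<n}d_j=D$. The law is exchangeable and conditioning reduces entropy, so $0\le d_0\le d_1\le\cdots$. Hence $d_j\le D/(n-j)$.

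Put $r=2\lceil\sqrt\ell\,\rceil$ and $J=\lceil\sqrt E\,\rceil$. Then $d_{Jr}\le(1+o(1))D/n\le3\ell^4$. So some $m\in\{0,r,\dots,(J-1)r\}$ has $d_{m+r}-d_m\le3\ell^4/J$.

Given the first $m$ points, let $\Delta$ be the relative entropy of the law of the next $r$ with respect to $\mu_m^{\otimes r}$. Each of these points has marginal $\mu_m$, so

$$\mathbb E\Delta=\sum_{i=0}^{r-1}(d_{m+i}-d_m)\le E^{-1/2+o(1)}.$$

We may therefore fix the first $m$ points so that $\mu=\mu_m$ obeys

$$\int\mu\log\mu+E^{1/4}\Delta\le d_m+1.$$

Both terms on the left are nonnegative. This gives the first half of (4.2), and also $\Delta\le E^{-1/4+o(1)}$.

Deleting the first $m$ rows and columns changes the norm of $M_n$ by at most $\sqrt{2mn}=o(E)$. Since $r$ is even, the remaining matrix $M'$ always satisfies $\operatorname{tr}M'^r\ge E'^r$, with $E'=(1-o(1))E$.

At most $r^2n^{r-1}$ terms of this trace have a repeated index. All the others have the same conditional mean, which is real because reversing the cycle conjugates it. By Pinsker's inequality this mean is within $\sqrt{2\Delta}$ of $\operatorname{tr}K_\mu^r$. Consequently

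$$\operatorname{tr}K_\mu^r\ge(E'/n)^r-r^2/n-\sqrt{2\Delta}\ge\tfrac12(E'/n)^r,$$

where we used $(E'/n)^r=e^{-O(\sqrt\ell\log\ell)}=E^{-o(1)}$. On the other hand $\operatorname{tr}K_\mu^2=1$, so $\operatorname{tr}K_\mu^r\le\|K_\mu\|^{r-2}$. Since $\log(n/E')=o(r)$, the second half of (4.2) follows.

It remains to optimize over profiles. For this we need an elementary inequality. Let $T\ge\ell$, and let $\sigma$ be a countably supported positive measure on $[\ell,\infty)$. Then

$$(\sigma\otimes\sigma)\{c+c'\ge2T\}\le\frac1\kappa\Big(\int\sqrt c\,d\sigma\Big)^2,\qquad\kappa=\min\big(T,\ 2\sqrt{\ell(2T-\ell)}-\ell\big).\tag{4.3}$$

We prove it by the argument of Motzkin and Straus [11]. By monotone convergence we may take the support finite. Maximize the left side over measures on this finite set with $\int\sqrt c\,d\sigma=1$, and choose a maximizer with the fewest atoms.

Suppose two atoms $c,c'$ are both at least $T$, or both less than $T$. Along the direction $\delta_c/\sqrt c-\delta_{c'}/\sqrt{c'}$ the left side has quadratic coefficient $(c^{-1/2}-c'^{-1/2})^2$ or $0$, respectively. It is thus convex, and one of the two atoms could be removed without loss. Hence there is at most one atom $c'\ge T$, of weight $x$, and at most one atom $c<T$, of weight $y$.

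Unless both are present and $c+c'\ge2T$, the left side is at most $1/T$. In the remaining case it is $x^2+2xy$, and

$$(\sqrt{c'}x+\sqrt c\,y)^2-(2\sqrt{cc'}-c)(x^2+2xy)=\big((\sqrt{c'}-\sqrt c)x-\sqrt c\,y\big)^2\ge0.$$

Finally, $2\sqrt{cc'}-c\ge2\sqrt{c(2T-c)}-c$. The right side is concave in $c\in[\ell,T]$, and its endpoint values are the two numbers defining $\kappa$. This proves (4.3).

Now put $u(x)=\lceil\log\max(\mu(x),1)\rceil$. Then $\mu\le e^u$ and $\int u\mu\le\int\mu\log\mu+2$. By Plancherel's theorem and $|K|=1$, the kernel $K$ has norm at most $\min(1,4\pi/B)\le4\pi e^{-L}$ on $L^2(Q)$. Thus the block of $K_\mu$ between $\{u=i\}$ and $\{u=j\}$ has norm at most $4\pi e^{(i+j)/2-L}$.

Let $L'=\max(L-\sqrt\ell,0)$. The blocks with $i+j<2L'$, if there are any, have total norm at most

$$4\pi(2L+1)^2e^{-\sqrt\ell}=o(E/n).$$

In the other blocks we use only $|K|=1$. For a unit vector $\psi\in L^2(\mu)$, apply (4.3) with $T=\ell+L'$ to the image of $|\psi|\mu\,dx$ under $c=\ell+u$. By Cauchy–Schwarz,

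$$\|K_\mu\|\le\kappa^{-1}\int(\ell+u)\mu+o(E/n).$$

With (4.2) this gives $n\ell+D\ge(1-o(1))E\kappa$. In the present range $q^2\sim\ell$, so $\kappa\sim\min(\ell+L,\,2pq-q^2)$. Taking $w=1$ in (1.2) shows that $E\kappa\ge(1-o(1))S$. This proves (4.1).

## V. Strong Magnetic Field

We turn to (3.1) for $L\ge\ell^4$, where the fluctuations of individual phases must be controlled as well. In this section we replace $L$ by $\min(L,E^2)$, also in $p$ and $q$. By (B) this leaves $S$ unchanged, and we still have $B\ge e^L$. Put

$$\tau=L\ell^{-5/4},\qquad m=\lceil10\tau\rceil.$$

Call points $x_1,\dots,x_k$ *dissociated* if $|\sum a_ix_i|\ge2/B$ for every nonzero integer vector $a$ with $\sum|a_i|\le m$. The Gaussian behavior of dissociated frequencies goes back to Rudin, and the use of a maximal dissociated subset follows Chang [12].

Given $k\le E^2$ dissociated points, the points whose addition destroys this property lie in at most $(2k+3)^m$ discs of radius $2/B$. Since $m\ell=o(L)$ and $p^2\sim2L$, their total area is at most

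$$\eta=4\pi(2E^2+3)^me^{-2L}=e^{-(1-o(1))p^2}.\tag{5.1}$$

Let $\mathcal D_k$ be the event that $k$ independent uniform points of $Q$ are dissociated. For a unit vector $v$ put $W_v=v^*(M_k-1)v$, and write $W$ when $v=k^{-1/2}(1,\dots,1)$. We claim that, for $k\le E^2$ and an absolute constant $C$,

$$\mathbb E[e^{tW_v};\mathcal D_k]\le C^ke^{t^2/2}\qquad(|t|\le\tau),\tag{5.2}$$

$$\mathbb E[e^{tW};\mathcal D_k]\ge8^{-k}I_0(2t/k)^{k(k-1)/2}\qquad(0\le t\le\tau).\tag{5.3}$$

Here $I_0(y)$ is the average of $e^{y\cos\varphi}$ over the circle. It satisfies $\log I_0(y)\le y^2/4$, with asymptotic equality as $y\to0$.

To prove (5.2), relabel so that $|v_1|\ge|v_2|\ge\cdots$, and write

$$W_v=\sum_jZ_j(x_j),\qquad Z_j(x)=2\operatorname{Re}\sum_{i<j}\bar v_jv_iK(x,x_i).$$

The ordering gives $|Z_j|\le2\sum_{i<j}|v_i|^2\le2$. The same bound holds for the variable $\tilde Z_j$ obtained by replacing the $K(x,x_i)$ with independent uniform phases.

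Fix a probability density $\omega$ on the plane that is at least $1/C_0$ on $Q$, and whose Fourier transform vanishes for $|\xi|\ge1$. A product of Fejér kernels will do. Suppose $x_1,\dots,x_{j-1}$ are dissociated. Then $\prod_iK(x,x_i)^{a_i}$ integrates to zero against $\omega$ whenever $0<\sum|a_i|\le m$. So the first $m$ moments of $Z_j$ under $\omega$ equal those of $\tilde Z_j$.

For $|y|\le2\tau$, the Taylor polynomial of degree $m$ differs from $e^y$ by at most $e^{2\tau}(e/5)^{10\tau}\le1$. Therefore

$$\int_Qe^{tZ_j}\le C_0\big(\mathbb Ee^{t\tilde Z_j}+2\big)\le3C_0\exp\Big(t^2|v_j|^2\sum_{i<j}|v_i|^2\Big).$$

Subsets of dissociated sets are dissociated, so we may integrate over $x_k,x_{k-1},\dots$ in turn. Since $\sum_{i<j}|v_i|^2|v_j|^2\le1/2$, we obtain (5.2).

For (5.3) we use instead the tent density

$$\omega_1(x)=4(1-2|x^{(1)}|)_+(1-2|x^{(2)}|)_+.$$

It is supported in $Q$, is at most 4, and has a nonnegative Fourier transform. For $y\ge0$ the Fourier coefficients of $e^{y\cos\varphi}$ are also nonnegative. Expanding each factor of $e^{tZ_j}$ and keeping only the constant terms gives

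$$\int_Qe^{tZ_j}\ge\tfrac14\int\omega_1e^{tZ_j}\ge\tfrac14I_0(2t/k)^{j-1}.$$

Excluding the $x_j$ that destroy dissociation removes at most $\eta e^{2\tau}\le1/8$. Since $I_0\ge1$, successive integration gives (5.3).

Next fix a small $\epsilon>0$. The unit sphere of $\mathbb C^k$ has an $\epsilon$-net of at most $(3/\epsilon)^{2k}$ vectors, and on this net $\max|W_v|\ge(1-2\epsilon)\|M_k-1\|$. Define

$$h(\theta)=\max_{0\le t\le\tau}(t\theta-t^2/2),$$

and note that $h(a\theta)\ge a^2h(\theta)$ for $0\le a\le1$. Markov's inequality and (5.2) give

$$\mathbb P(\mathcal D_k,\ \|M_k-1\|\ge\theta)\le2C_\epsilon^k\,e^{-(1-4\epsilon)h(\theta)}.\tag{5.4}$$

Given $n\le E^2$ points, choose a maximal dissociated subset. Let it have $k$ points, with phase matrix $M_k$. Each of the other $s=n-k$ points lies in a set of area at most $\eta$ determined by this subset. The $s\times s$ block of $M_n$ has norm at most $s$, and the $s\times k$ block has norm at most $\sqrt{sk}$. Hence

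$$\|M_n\|\le\Phi(s,k,\|M_k-1\|)+1.$$

Let $\theta_{sk}$ be the least $\theta\ge0$ with $\Phi(s,k,\theta)\ge E-1$. Summing over the choices of the subset, we find

$$\mathbb P(\|M\|\ge E,\ n\le E^2)\le2\sum_{s+k\le E^2}\frac{(\nu\eta)^s}{s!}\,\frac{(\nu C_\epsilon)^k}{k!}\,e^{-(1-4\epsilon)h(\theta_{sk})}.$$

There are $e^{o(S)}$ terms. By (5.1) and (D), each is at most

$$\exp\big\{-(1-4\epsilon)[p^2s+q^2k+h(\theta_{sk})]+o(S)\big\}.$$

It remains to see that the square bracket is at least $(1-o(1))S$. If $\theta_{sk}\le\tau$, then $h=\theta_{sk}^2/2$ and (A) applies. If $\theta_{sk}>\tau$, then $h\ge\tau\theta_{sk}/2$. So either $h\ge S$, or else

$$\theta_{sk}\le2S/\tau\le4Epq/\tau=O(E\ell^{7/4}L^{-1/2})=o(E).$$

In the last case $\Phi(s,k,0)\ge(1-o(1))E$, and (A) applies again. Letting $\epsilon\to0$ completes the proof of (3.1).

## VI. Cluster, Core and Halo

We now prove (3.2), with $L$ restored to its original meaning. By (C), it suffices to produce, for each small fixed $\epsilon$, an eigenvalue at least $(1-2\epsilon)E$ with probability at least $e^{-(1+2\epsilon+o(1))S}$.

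Suppose first that $S=S_1$. Require exactly $\lceil E\rceil$ points, all within distance $\epsilon e^{-L/2}$ of the origin. This has probability $e^{-(1+o(1))S_1}$. Every entry of $M$ then has real part at least $1-\epsilon$, so the constant vector gives the required eigenvalue.

Suppose now that $S=S_2$, and take a minimizer $(s,k,\theta)$ of (2.1). If $pq\ge E$ we take $(0,0,E)$. Otherwise we take (2.2), and then

$$s\le E,\qquad k\le Ep/q\le e^{q^2},\qquad p^2\le\frac{4pS}{Eq}\le\frac{4S}{q^2}=o(S).\tag{6.1}$$

In both cases $\theta\le E$ and $k\le S/q^2=o(S)$.

We first choose an integer $k'\ge k$ such that $k'$ independent uniform points satisfy

$$\mathbb P(W+1\ge\theta-\epsilon E)\ge\exp[-(1+2\epsilon)\theta^2/2-o(S)].\tag{6.2}$$

If $\theta\le\epsilon E$, take $k'=\lfloor k\rfloor+1$. For points drawn from $\omega_1$, the mean of $W$ is nonnegative, because $\omega_1$ and its Fourier transform are nonnegative. As $W\le k'$, the event $W\ge-1$ then has probability at least $1/(k'+1)$. For uniform points its probability is at least $4^{-k'}/(k'+1)=e^{-o(S)}$. This gives (6.2).

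If $\theta>\epsilon E$, then $S\ge\epsilon^2E^2/2$. By (B), $\min(L,E^2)\ge c_\epsilon E^2/\ell$, so the estimates of Sec. V apply with $\tau\gg E$. Take $k'=\lceil\max(k,E^{3/2})\rceil$. Since $E\ll k'\ll E^2$, (5.2) and (5.3) give

$$\log\mathbb E[e^{tW};\mathcal D_{k'}]=t^2/2+o(E^2)\qquad(0\le t\le2E).$$

Consider the probability measure with weight proportional to $e^{\theta W}$ on $\mathcal D_{k'}$. Markov's inequality, with $t=(1\pm\epsilon)\theta$ above, shows that it gives the event $|W-\theta|>\epsilon\theta$ probability at most $2e^{-\epsilon^2\theta^2/2+o(E^2)}$. This tends to zero. Removing the weight, we get

$$\mathbb P(|W-\theta|\le\epsilon\theta)\ge\exp\big[\theta^2/2-(1+\epsilon)\theta^2-o(E^2)\big],$$

which again gives (6.2).

Add to this halo a core of $s'=\lceil s\rceil$ points within distance $\epsilon e^{-L}$ of the origin. For $x$ in the core and any $y\in Q$ we have $\operatorname{Re}K(x,y)\ge1-\epsilon$. Testing on nonnegative vectors that are constant on the core and on the halo gives

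$$\lambda_{\max}(M)\ge(1-\epsilon)\Phi(s',k',\theta)-\epsilon E\ge(1-2\epsilon)E.$$

With $n=s'+k'$, the probability of the configuration is at least the right side of (6.2) multiplied by

$$e^{-\nu}\frac{\nu^n}{n!}\,(\pi\epsilon^2e^{-2L})^{s'}\ge\exp[-p^2s-q^2k-o(S)].$$

Here we used $n!\le2^ns'!\,k'!$ and (6.1). Rounding up a nonempty core costs $O(p^2)=o(S)$. Enlarging the halo to $E^{3/2}$ points costs $O(E^{3/2}\ell)$, and is done only when $S\ge\epsilon^2E^2/2$.

The total cost is thus at most $(1+2\epsilon+o(1))S$. This proves (3.2), and with it Theorem 1.

## VII. Arbitrary Vector Potential

Finally we prove Theorem 2, by the convexity argument of Kővári, Sós and Turán [13]. Fix $\epsilon>0$ and a square of side $\delta$ as in Sec. III. The proof of (3.4) did not use the form of $K$, so on this square $\|H\|\ge(1-\epsilon)\|M\|$.

Fix a small $\alpha>0$ and put $m=\lceil E/\alpha\rceil$. Take independent uniform points $x_1,\dots,x_m,y_1,\dots,y_m$ in the square, and auxiliary independent uniform phases $\zeta_1,\dots,\zeta_m$. For any fixed positions and any $j$, the numbers $\zeta_iK(y_j,x_i)$ are again independent uniform phases. By Cramér's theorem, the event

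$$\operatorname{Re}\sum_i\zeta_iK(y_j,x_i)\ge\alpha m\tag{7.1}$$

has probability $e^{-m(\Gamma(\alpha)+o(1))}$, independently of $K$. Here $\Gamma$ is the Legendre transform of $\log I_0$, and $\Gamma(\alpha)/\alpha^2\to1$ as $\alpha\to0$.

Given the $x_i$ and $\zeta_i$, the $m$ events (7.1) are independent and equally likely. By Jensen's inequality they all occur with probability at least $e^{-m^2(\Gamma(\alpha)+o(1))}$. When they do, applying $M$ to the unit vector $\zeta/\sqrt m$ on the $x_i$ shows that $\|M\|\ge\alpha m\ge E$.

The Poisson cost of having exactly $2m$ points is $O(E\log E)$. Hence, with probability at least

$$\exp\big[-(\Gamma(\alpha)/\alpha^2+o(1))E^2\big],$$

the square contains at most $E^2$ points and has $\|H\|\ge(1-\epsilon)E$. This bound does not depend on the position of the square. The lattice argument of Sec. III now applies to singular values, since these can only decrease on passing to a submatrix. Letting $\alpha$ and $\epsilon$ tend to zero proves Theorem 2.

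The best constant in front of $E^2$ for arbitrary phases therefore lies between $1/2$ and $1$. We have not determined it.
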